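# A Short Proof of the Convergence Bound for Sparse Greedy Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang proved that greedy minimization of a twice differentiable convex function over a convex hull has error at most $8M/(k+3)$ after $k$ exact steps, where $M$ bounds the positive semidefinite Hessian on the hull. We give a simpler proof of this bound and of its companion, which depends on the initial error. The proof consists of one chain of three inequalities and one substitution. It needs no tangent inequality, duality gap, step-size schedule, or distinction between large and small errors.

## 1 Introduction

Many learning methods build a predictor by mixing basic models, one at a time. The number of steps then limits the size of the predictor, so one wants to know how quickly the loss approaches the best value available to any mixture. For squared distance in a Hilbert space, Jones [7] and Barron [2] obtained the rate $O(1/k)$. Zhang [11, Theorem 3.1] extended it, with explicit constants, to convex losses with bounded Hessian; see also [12]. That theorem is the subject of this paper.

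The shortest earlier proofs we know follow the analysis of the Frank–Wolfe method [5], as presented by Jaggi [6] and Pokutta [10]. Ye and Bartlett [13] write it out for the greedy algorithm itself. The loss is expanded at the current iterate, and a basic model is chosen to minimize the linear term. That term, the duality gap, is compared with the error through the tangent inequality for convex functions. This gives a recurrence, from which a bound guessed in advance is verified using the step sizes $2/(k+2)$. To reach Zhang's two bounds, the schedule must be shifted to suit each. Zhang's own proof also expands at the current iterate. It then separates large errors from small ones and omits the final induction.

We shorten both halves of this argument.

* We expand the loss at the *mean of a random candidate for the next iterate*. The linear term then averages to zero, so there is nothing to minimize or to compare with the error. Convexity enters through its definition.
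* We evaluate the recurrence at a step size proportional to the *new* error. This step size is always admissible, and it shows that the reciprocal error grows by a fixed amount at every step. Both bounds follow by summing.

The tools are classical. Replacing a convex combination by a random element with that mean is Maurey's idea [9]. Such averaging also appears in [2, 11] and recently in [8]; in the last two, the expansion is at the current iterate. For squared Hilbert distance, our first step reduces to the cancellation of the cross term used by Jones and Barron, which Donahue et al. [4] extended to smooth norms. Summing reciprocal errors is also standard and occurs in [7]. Our contribution is the use of the two choices above for a general convex loss, which we have not seen elsewhere. The earlier proofs are already short, so the saving is a few steps.

Section 2 states the problem and the assumptions. Section 3 contains the proof, followed by an optional variation that halves the constant. Section 4 checks the assumptions in Zhang's three applications, and Section 5 concludes.

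## 2 General Algorithm

Let $S$ be a nonempty subset of a real vector space $V$, and let $\mathrm{co}(S)$ be the set of finite convex combinations of its elements. For a convex function $f$ on $\mathrm{co}(S)$, the error of a point $v$ is

$$\Delta f(v)=f(v)-\inf_{w\in \mathrm{co}(S)}f(w).$$

The infimum need not be attained.

**Algorithm 2.1 (Sparse greedy approximation [11]).** Start from any $v^0\in \mathrm{co}(S)$. For $k=1,2,\dots$, let $v^k$ minimize $f$ among the *candidates*

$$(1-\eta)v^{k-1}+\eta u,\qquad u\in S,\quad 0\le\eta\le1 .$$

As in [11], we assume throughout that each of these minima is attained, that $f$ is twice differentiable at every point of $\mathrm{co}(S)$, and that

$$M=\sup_{v,x\in \mathrm{co}(S)}v^T\nabla^2f(x)\,v<\infty .$$

We take convexity to include that $\nabla^2f(x)$ is positive semidefinite for $x\in\mathrm{co}(S)$. This is automatic when $f$ is convex on $V$ or on an open convex set containing $\mathrm{co}(S)$.

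This reading is implicit in the first Taylor estimate of [11], and the theorem there is false if it is simply dropped. For example, let $S$ be the standard basis of $\mathbb R^3$ and $f(v)=\|v\|^2-(v_1+v_2+v_3)^2$. The restriction of $f$ to $\mathrm{co}(S)$ is convex and $M=0$, yet $\Delta f(v^1)=1/6$ when $v^0\in S$.

## 3 Approximation bound

The constant $M$ enters only through the following estimate, which [11] uses without comment.

**Proposition 3.1.** *For all $u,w,x\in\mathrm{co}(S)$, we have $(u-w)^T\nabla^2f(x)(u-w)\le 4M$.*

*Proof.* In the seminorm $h\mapsto(h^T\nabla^2f(x)h)^{1/2}$, both $u$ and $w$ have length at most $\sqrt M$. Apply the triangle inequality. □

The next lemma is the classical recurrence, obtained here without a duality gap.

**Lemma 3.1.** *Under the assumptions of Section 2, $f$ is bounded below on $\mathrm{co}(S)$, and for all $k\ge1$ and $\eta\in[0,1]$,*

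$$\Delta f(v^k)\le(1-\eta)\,\Delta f(v^{k-1})+2M\eta^2 .$$

*Proof.* Any $w\in\mathrm{co}(S)$ is the mean of a random element $U$ of $S$ taking finitely many values. Put $z=(1-\eta)v^{k-1}+\eta w$. Every value of $z+\eta(U-w)=(1-\eta)v^{k-1}+\eta U$ is a candidate, so

$$
\begin{aligned}
f(v^k)&\le \mathbb E f\big(z+\eta(U-w)\big)\\
&\le f(z)+2M\eta^2\\
&\le(1-\eta)f(v^{k-1})+\eta f(w)+2M\eta^2 .
\end{aligned}\tag{1}
$$

The second inequality is Taylor's formula at $z$: the linear term has mean zero, and the remainder is at most $\frac12\eta^2\cdot4M$ by Proposition 3.1. The third is the definition of convexity. The case $\eta=1$ bounds $f(w)$ below, and taking the infimum over $w$ proves the lemma. □

**Theorem 3.1 (Zhang).** *Under the assumptions of Section 2, Algorithm 2.1 satisfies, for every $k\ge1$,*

$$\Delta f(v^k)\le\frac{8M}{k+3}\qquad\text{and}\qquad \Delta f(v^k)\le\frac{8M}{k+8M/\Delta f(v^0)} .$$

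*The second bound is read as $0$ when $\Delta f(v^0)=0$.*

*Proof.* Lemma 3.1 with $\eta=0$ and $\eta=1$ shows that the errors do not increase and that $\Delta f(v^j)\le2M$ for $j\ge1$. We may assume $\Delta f(v^k)>0$. Then $M>0$, and $e_j=\Delta f(v^j)/(8M)$ is positive for $0\le j\le k$.

For $1\le j\le k$, apply the lemma at step $j$ with $\eta=2e_j\le\frac12$:

$$e_j\;\le\; e_{j-1}-2e_je_{j-1}+e_j^2\;\le\; e_{j-1}-e_je_{j-1}.$$

Dividing by $e_je_{j-1}$ gives

$$\frac1{e_j}\ge\frac1{e_{j-1}}+1. \tag{2}$$

Summing over $2\le j\le k$ gives $1/e_k\ge 1/e_1+k-1\ge k+3$. Summing over $1\le j\le k$ gives $1/e_k\ge1/e_0+k$. These are the two bounds. □

The choice $\eta=2e_j$ is not circular, since $v^j$ is already fixed and the lemma holds for every $\eta\in[0,1]$. Zhang states the second bound under the condition $\Delta f(v^0)\le4M$, which our proof never uses. Dropping it adds no strength, because outside that range the first bound is the better one.

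**Remark 3.1 (Halving the constant).** This remark is not needed for the theorem. The first two inequalities of (1) round $z$ to a candidate at a cost of $2M\eta^2$. A slightly longer argument, modeled on the pipage rounding of Ageev and Sviridenko [1], costs only $M\eta^2$.

Write $w=\sum_{i=1}^m p_iu_i$ with $u_i\in S$ and $p$ a probability vector. For probability vectors $q$, define

$$F(q)=f\Big((1-\eta)v^{k-1}+\eta\sum_i q_iu_i\Big)-M\eta^2\sum_i q_i^2 .$$

As weight moves at unit speed between two positive coordinates, the second derivative of $F$ is at most $4M\eta^2-4M\eta^2=0$, by Proposition 3.1. A concave function on a closed interval attains its minimum at an endpoint. Hence one of the two coordinates can be emptied into the other without increasing $F$.

Starting from $p$, at most $m-1$ such moves reach a vector $q$ with one nonzero coordinate, which represents a candidate. Therefore

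$$f(v^k)-M\eta^2\le F(q)\le F(p)\le f(z).$$

So Lemma 3.1, and with it both bounds of Theorem 3.1, hold with $M/2$ in place of $M$. In particular, $\Delta f(v^k)\le4M/(k+3)$ under the same assumptions.

## 4 Examples

We verify that the three losses treated in [11] have positive semidefinite Hessians, and recover the rates given there. The basic models are functions $p_\theta(x)$, and $E$ denotes the average over a finite sample. The greedy minima are still assumed to be attained. Remark 3.1 halves each bound below.

### 4.1 Regression

Let $f(p)=E(y-p(x))^2$ and $S=\{ap_\theta:|a|\le A\}$, and suppose that $B=\sup_\theta Ep_\theta(x)^2$ is finite. Then $h^T\nabla^2f(p)h=2Eh(x)^2\ge0$ and $M=2A^2B$. Theorem 3.1 gives

$$\Delta f(v^k)\le\frac{16A^2B}{k+3}.$$

For this loss, the Taylor step in (1) is the bias–variance decomposition for the random candidate.

### 4.2 Binary classification and Boosting

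Let $y\in\{\pm1\}$, $|p_\theta|\le1$ and $S=\{ap_\theta:0\le a\le1\}$, and take $f(p)=\ln E\exp(-Ayp(x))$. Then $h^T\nabla^2f(p)h$ is $A^2$ times the variance of $yh(x)$ under sample weights proportional to $\exp(-Ayp(x))$. It is nonnegative, and at most $A^2$ when $|h|\le1$. Hence

$$\Delta f(v^k)\le\frac{8A^2}{k+3}.$$

### 4.3 Mixture density estimation

Let $S$ consist of densities $p_\theta$ that are positive on the sample, and take $f(p)=-E\ln p(x)$. Then $h^T\nabla^2f(p)h=E[h(x)^2/p(x)^2]\ge0$. This expression is convex in $h$ for fixed $p$, and convex in $p$ for fixed $h$. Its supremum over $\mathrm{co}(S)$ therefore equals its supremum over $S$. When that supremum is finite,

$$\Delta f(v^k)\le\frac{8}{k+3}\,\sup_{\theta,\theta'}E\,\frac{p_\theta(x)^2}{p_{\theta'}(x)^2}.$$

## 5 Conclusion

Zhang's theorem follows from two observations. A greedy step does at least as well as a random candidate, whose expected loss exceeds the loss at its mean by at most $2M\eta^2$. Evaluating the resulting recurrence at a step size proportional to the new error then gives (2), which sums to both bounds.

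The first observation uses the fact that the algorithm minimizes the loss over all candidates. It does not replace the duality-gap argument for the Frank–Wolfe method [3, 5, 6], which selects its basic model from a linearization. The second applies to any nonnegative sequence that satisfies the recurrence of Lemma 3.1 for all $\eta\in[0,1]$.
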